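\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\nc}{\newcommand}
\nc{\Edge}{\mathcal{E}} \nc{\V}{\mathrm{V}} \nc{\X}{\mathrm{X}}
\nc{\mJ}{\mathrm{J}}
\nc{\bfA}{\mathbf{A}} \nc{\bfB}{\mathbf{B}} \nc{\bfL}{\mathbf{L}}
\nc{\bfM}{\mathbf{M}} \nc{\bfP}{\mathbf{P}} \nc{\bfQ}{\mathbf{Q}}
\nc{\bfR}{\mathbf{R}} \nc{\bfS}{\mathbf{S}} \nc{\bfT}{\mathbf{T}}
\nc{\bfI}{\mathbf{I}} \nc{\bfPi}{\boldsymbol{\Pi}}
\nc{\curl}{\operatorname{\mathbf{curl}}} \nc{\rg}{\operatorname{range}}
\nc{\re}{\operatorname{Re}} \nc{\im}{\operatorname{Im}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A short proof of coercivity for discrete nonlocal\\
Optimized Schwarz Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Claeys, Collino and Parolin proved that the skeleton matrix of their
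nonlocal Optimized Schwarz Method for Maxwell's equations is coercive. We
give a shorter proof under the same hypotheses: a passive medium, an
invertible finite element matrix and symmetric positive definite
transmission matrices. Any mesh-conforming partition is allowed, with or
without cross-points. The proof expands one orthogonality relation and uses
uniqueness for the undecomposed problem once. This gives the solvability of
the local problems together with the coercivity, the norm bound and the
location of the spectrum.
\end{abstract}

\section*{Introduction}

Optimized Schwarz Methods for waves go back to Despr\'es~\cite{Despres}, who
coupled subdomains through Robin data and proved convergence by energy
estimates. Collino, Ghanemi and Joly~\cite{CGJ} obtained geometric
convergence for suitable nonlocal impedances in the absence of cross-points.
The restriction on cross-points was lifted in~\cite{C19,CP} by making the
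exchange of data nonlocal as well. These methods lead to an equation
$(\bfI+\bfPi\bfS)p=b$ on the skeleton of the partition, where $\bfS$ solves
the local problems and $\bfPi$ exchanges data. For edge element
discretizations of Maxwell's equations with a passive medium, an invertible
global matrix and symmetric positive definite transmission matrices, the
main result of Claeys, Collino and Parolin~\cite[Prop.~2]{CCP} is that
$\bfI+\bfPi\bfS$ is coercive, has norm at most $2$, and has its spectrum in
the disk $|1-\lambda|\leq1$ with the origin removed.

The proof in~\cite{CCP} has five steps.
\begin{itemize}
\item[(a)] The local problems are solvable, by an energy identity and a
uniqueness argument (Lemma~5).
\item[(b)] $\bfPi$ is an isometry (Lemma~4).
\item[(c)] $\bfS$ is non-expansive, by another energy identity (Lemma~7).
\item[(d)] $\bfI+\bfPi\bfS$ is injective, by a chain of equivalent
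formulations and another uniqueness argument (Proposition~1).
\item[(e)] Coercivity follows from an expansion of $\|\bfPi\bfS p\|^2$ at a
minimizer of the Rayleigh quotient.
\end{itemize}
The shortest treatments we know of, see~\cite[\S8]{CP},
\cite[\S6]{Pechstein} and~\cite[Cor.~9.3]{C23}, perform step~(e) without a
minimizer. They still combine separate results on $\bfPi$, on $\bfS$ and on
invertibility, and the recent account~\cite[\S4]{C26} relies on the same
scheme.

Here the four quadratic computations in (a), (b), (c) and (e) are replaced
by one, and the two uniqueness arguments by one. Two observations make this
possible. First, the inequality needed for coercivity follows directly from
the orthogonality between the projection of the outgoing trace and the
remainder of that projection. No estimate on $\bfPi$ or $\bfS$ is required.
Second, this computation applies to every pair formed by a local solution
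and its Robin datum, before $\bfS$ is known to exist. Step~(a) then becomes
the special case of a zero datum. No intermediate formulation is used.

The contribution is this proof, and not the inequalities it produces.
Estimate~\eqref{eq:firm} and the resulting expression for the coercivity
constant are found in~\cite{CP,Pechstein,C23}, and testing a local problem
with its own solution is the argument of Despr\'es. The algebra in
Lemma~\ref{lem:key} and the use of pairs in place of maps are borrowed from
monotone operator theory. There they underlie Spingarn's partial
inverse~\cite{Spingarn} and the firm non-expansiveness of the
Douglas--Rachford map~\cite{LM,EB}. The link between Robin methods and
operator splitting is also known, see~\cite{EH} and its references. Our
proofs invoke no result from any of these works.

Sections~\ref{sec:partition} and~\ref{sec:problem} recall the setting
of~\cite{CCP}. Section~\ref{sec:analysis} proves the main result,
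Proposition~\ref{prop:main}. Section~\ref{sec:complements}, on which that
proof does not depend, derives from the same relations the consistency of
the method, a convergence rate and an explicit coercivity constant.

\section{Partition and single traces}\label{sec:partition}

\subsection{Edges and restriction matrices}

Let $\Omega\subset\mathbb{R}^3$ be a bounded polyhedron with a simplicial
mesh, split into non-overlapping subdomains $\Omega_1,\dots,\Omega_\mJ$ made
of mesh cells. Write $\Edge$ for the set of edges of the mesh and $\Edge_j$
for the edges of the cells of $\Omega_j$. The \emph{extended skeleton} is
any non-empty set $\Gamma\subset\Edge$ that contains $\Edge_j\cap\Edge_k$
for all $j\neq k$. Put $\Gamma_j:=\Gamma\cap\Edge_j$. For a finite set
$\mathcal{F}$ let $\V(\mathcal{F}):=\mathbb{C}^{\mathcal{F}}$, and let
$\V(\Edge_\oplus):=\prod_j\V(\Edge_j)$ and
$\V(\Gamma_\oplus):=\prod_j\V(\Gamma_j)$. Restriction defines three matrices
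with entries in $\{0,1\}$:
\[
\begin{aligned}
\bfR&:\V(\Edge)\to\V(\Edge_\oplus), & \bfR w&:=(w|_{\Edge_j})_j,\\
\bfQ&:\V(\Gamma)\to\V(\Gamma_\oplus), & \bfQ w&:=(w|_{\Gamma_j})_j,\\
\bfB&:\V(\Edge_\oplus)\to\V(\Gamma_\oplus),\qquad
 & \bfB u&:=(u_j|_{\Gamma_j})_j.
\end{aligned}
\]
The first two are injective and the third is surjective. The
\emph{single-trace space} is $\X:=\rg\bfQ$, and
\begin{equation}\label{eq:glue}
u\in\rg\bfR\iff\bfB u\in\X .
\end{equation}
Indeed, the left side says that $u_j=u_k$ on $\Edge_j\cap\Edge_k$ for all
$j\neq k$. The right side says the same on $\Gamma_j\cap\Gamma_k$, which is
the same set.

\subsection{Transmission and communication matrices}

Let $\bfT=\mathrm{diag}(\bfT_1,\dots,\bfT_\mJ)$, where $\bfT_j$ is any real
symmetric positive definite matrix on $\V(\Gamma_j)$. With
$q^*:=\overline{q}^{\top}$, we equip $\V(\Gamma_\oplus)$ with the scalar
product $(p,q)_\bfT:=q^*\bfT p$. The associated vector and operator norms
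are written $\|\cdot\|_\bfT$, and $\perp$ always refers to this product. Set
\[
\bfP:=\bfQ(\bfQ^\top\bfT\bfQ)^{-1}\bfQ^\top\bfT,\qquad \bfPi:=2\bfP-\bfI .
\]
Since $\rg\bfP\subset\X$ and $\bfQ^\top\bfT(\bfI-\bfP)=0$, the matrix $\bfP$
is the orthogonal projection onto $\X$.

\section{The scattering problem and its skeleton form}\label{sec:problem}

\subsection{The discrete Maxwell problem}

Let $\kappa>0$. The relative coefficients $\epsilon_r,\mu_r$ on $\Omega$ and
$\eta_r$ on $\partial\Omega$ are bounded measurable functions whose real
parts are bounded below by a positive constant. The medium is passive:
$\im\epsilon_r\geq0$ and $\im\mu_r\geq0$. With $n$ the outward unit normal,
define
\[
a_j(E,F):=\int_{\Omega_j}\big(\mu_r^{-1}\curl E\cdot\curl\overline{F}
-\kappa^2\epsilon_r\,E\cdot\overline{F}\big)
-\imath\kappa\int_{\partial\Omega_j\cap\partial\Omega}
\eta_r^{-1}(E\times n)\cdot(\overline{F}\times n).
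\]
In the N\'ed\'elec basis $(\varphi_e)_{e\in\Edge}$, let
$\bfA_j:=(a_j(\varphi_{e'},\varphi_e))_{e,e'\in\Edge_j}$ and
$\bfA:=\mathrm{diag}(\bfA_1,\dots,\bfA_\mJ)$. Each of the coefficients
$\mu_r^{-1}$, $-\kappa^2\epsilon_r$ and $-\imath\kappa\eta_r^{-1}$ has a
non-positive imaginary part, so
\begin{equation}\label{eq:sign}
\im(u^*\bfA u)\leq0\qquad\forall u\in\V(\Edge_\oplus).
\end{equation}
If $f\in\V(\Edge_\oplus)$ collects the local load vectors, the undecomposed
finite element system is $\bfR^\top\bfA\bfR\,w=\bfR^\top f$. Throughout, we
assume that
\begin{equation}\label{eq:wp}
\bfA_\Omega:=\bfR^\top\bfA\bfR\quad\text{is invertible.}
\end{equation}
This is the standing hypothesis of~\cite[\S3.1]{CCP}, where it is secured by
taking the mesh fine enough. We shall see in \S\ref{sec:consistency} that it
is necessary. Nothing else about $\bfA$ than \eqref{eq:sign}
and~\eqref{eq:wp} will be used.

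\subsection{Skeleton formulation}

The local Robin problems have the block diagonal matrix
$\bfL:=\bfA-\imath\bfB^\top\bfT\bfB$. Its invertibility is part of
Proposition~\ref{prop:main}. Once it is established, we may define
\begin{equation}\label{eq:defS}
\bfS:=\bfI+2\imath\bfB\bfL^{-1}\bfB^\top\bfT,\qquad
\bfM:=\bfI+\bfPi\bfS,\qquad
b:=-2\imath\bfPi\bfB\bfL^{-1}f .
\end{equation}
The skeleton formulation of~\cite{CCP} is the system $\bfM p=b$.

\section{Coercivity of the skeleton matrix}\label{sec:analysis}

To any pair $(u,p)\in\V(\Edge_\oplus)\times\V(\Gamma_\oplus)$ we attach a
trace $x$ and a residual $r$,
\begin{equation}\label{eq:xr}
x:=\imath\bfB u,\qquad
r:=\tfrac12\big(p+\bfPi(p+2x)\big)=\bfP(p+2x)-x .
\end{equation}
The projection of the outgoing trace $p+2x$ is thus $x+r$, and the remainder
is $p+x-r$. Hence
\begin{equation}\label{eq:split}
x+r\in\X,\qquad p+x-r\perp\X .
\end{equation}
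We call $(u,p)$ a \emph{Robin pair} if $\bfL u=\bfB^\top\bfT p$, that is, if
\begin{equation}\label{eq:robin}
v^*\bfA u=(p+x,\bfB v)_\bfT\qquad\forall v\in\V(\Edge_\oplus).
\end{equation}

\begin{lem}\label{lem:key}
Under \eqref{eq:sign} and \eqref{eq:wp}, every Robin pair satisfies
$\|r\|_\bfT^2\leq\re(p,r)_\bfT$. Moreover, $r=0$ only if $u=0$ and $p=0$.
\end{lem}

\begin{proof}
The two vectors in \eqref{eq:split} are orthogonal, and
$(x,r)_\bfT-(r,x)_\bfT$ is purely imaginary. Therefore
\[
0=\re(p+x-r,\,x+r)_\bfT=\re(p+x,x)_\bfT+\re(p,r)_\bfT-\|r\|_\bfT^2 .
\]
Taking $v=\imath u$ in \eqref{eq:robin} gives
$\re(p+x,x)_\bfT=\im(u^*\bfA u)\leq0$, and the inequality follows.

If $r=0$, then \eqref{eq:split} reads $x\in\X$ and $p+x\perp\X$. By
\eqref{eq:glue}, the first relation gives $u=\bfR w$ for some $w$, and the
second makes the right side of \eqref{eq:robin} vanish for all
$v\in\rg\bfR$. So $\bfR^\top\bfA\bfR w=0$, and $u=0$ by \eqref{eq:wp}. Then
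\eqref{eq:robin} gives $p=0$, because $\bfB$ is surjective.
\end{proof}

The next statement contains Lemma~5 and Propositions~1 and~2 of~\cite{CCP}.

\begin{prop}\label{prop:main}
Under \eqref{eq:sign} and \eqref{eq:wp}, the matrices $\bfL$ and
$\bfM=\bfI+\bfPi\bfS$ are invertible. Every eigenvalue $\lambda$ of $\bfM$
satisfies $\lambda\neq0$ and $|1-\lambda|\leq1$. With
$\alpha:=\frac12\|\bfM^{-1}\|_\bfT^{-2}>0$, we have
\[
\|\bfM p\|_\bfT\leq2\|p\|_\bfT
\qquad\text{and}\qquad
\re(p,\bfM p)_\bfT\geq\alpha\|p\|_\bfT^2
\qquad\forall p\in\V(\Gamma_\oplus).
\]
\end{prop}

\begin{proof}
If $\bfL u=0$, then $(u,0)$ is a Robin pair, and Lemma~\ref{lem:key} gives
first $r=0$, then $u=0$. So $\bfL$ is invertible. Every $p$ therefore
belongs to a Robin pair, for which $\bfS p=p+2x$ and $\bfM p=2r$. The lemma
now says that $\bfM$ is injective, hence invertible, and that
\begin{equation}\label{eq:firm}
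\|\bfM p\|_\bfT^2\leq2\re(p,\bfM p)_\bfT .
\end{equation}
For an eigenvector this reads $|\lambda|^2\leq2\re\lambda$, which is
$|1-\lambda|\leq1$. The Cauchy--Schwarz inequality on the right side gives
the norm bound. The inequality
$\|\bfM p\|_\bfT\geq\|p\|_\bfT/\|\bfM^{-1}\|_\bfT$ on the left side gives
the coercivity.
\end{proof}

\section{Further consequences}\label{sec:complements}

\subsection{Consistency and convergence}\label{sec:consistency}

\paragraph{Recovering the finite element solution.}
Let $\bfM p=b$ and $u:=\bfL^{-1}(\bfB^\top\bfT p+f)$. For this pair,
\eqref{eq:defS} and \eqref{eq:xr} give $2r=\bfM p-b=0$. By \eqref{eq:split}
and \eqref{eq:glue}, we have $u=\bfR w$ for some $w$, and
$v^*(\bfA u-f)=(p+x,\bfB v)_\bfT=0$ for all $v\in\rg\bfR$. Thus
$\bfA_\Omega w=\bfR^\top f$.

\paragraph{Richardson iteration.}
For $0<\theta<1$, the step $p\mapsto p+\theta(b-\bfM p)$ changes the error
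$q$ into $q-\theta\bfM q$. Expanding the square and using \eqref{eq:firm},
we obtain geometric convergence:
\[
\|q-\theta\bfM q\|_\bfT^2
\leq\|q\|_\bfT^2-2\theta(1-\theta)\re(q,\bfM q)_\bfT
\leq\big(1-2\theta(1-\theta)\alpha\big)\|q\|_\bfT^2 .
\]

\paragraph{Necessity of \eqref{eq:wp}.}
Suppose that $\bfL$ is invertible but $\bfA_\Omega w=0$ with $w\neq0$, and
put $u:=\bfR w$. An edge outside $\Gamma$ lies in only one subdomain, so
$\bfR^\top\bfA u=0$ forces $\bfA u$ to vanish on such edges. Hence
$\bfA u=\bfB^\top\bfT q$ for some $q$. As $\X=\bfB(\rg\bfR)$ by
\eqref{eq:glue} and the surjectivity of $\bfB$, we have $q\perp\X$ and
$x\in\X$. With $p:=q-x$, the pair $(u,p)$ is a Robin pair, and $p\neq0$
because $\bfL u\neq0$. But $\bfM p=2\bfP(q+x)-2x=0$, so $\bfM$ is singular.

\subsection{An explicit coercivity constant}

The second half of the proof of Lemma~\ref{lem:key} can be run with
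$r\neq0$, and it then bounds $\bfM^{-1}$. Fix a norm $\|\cdot\|$ on
$\V(\Edge_\oplus)$, for instance the broken energy norm. Choose positive
constants $c,\beta,\lambda_\pm$ such that, for all
$u,v\in\V(\Edge_\oplus)$, $z\in\rg\bfR$ and $q\in\V(\Gamma_\oplus)$,
\begin{equation}\label{eq:constants}
\begin{aligned}
|v^*\bfA u|&\leq c\,\|u\|\,\|v\|, &\qquad
\beta\|z\|&\leq\max\{|y^*\bfA z| : y\in\rg\bfR,\ \|y\|=1\},\\
\|\bfB v\|_\bfT&\leq\lambda_+\|v\|, &
\|q\|_\bfT&\geq\lambda_-\min\{\|y\| : \bfB y=q\}.
\end{aligned}
\end{equation}
Such constants exist by \eqref{eq:wp} and finite dimensionality, and
necessarily $\beta\leq c$. A vector $y$ attaining the last minimum is called
a minimal lifting of $q$.

\begin{prop}\label{prop:explicit}
Assume \eqref{eq:sign}, \eqref{eq:wp} and \eqref{eq:constants}, and set
$\Lambda:=(\lambda_+^2+(2c/\lambda_-)^2)^{1/2}$. Then
\[
\|\bfM^{-1}\|_\bfT^{-1}\geq\frac{4}{\sqrt5}\,\frac{\beta}{\Lambda^2},
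\qquad\text{hence}\qquad
\alpha\geq\frac{8\beta^2}{5\Lambda^4}.
\]
\end{prop}

\begin{proof}
Given $p$, consider its Robin pair $(u,p)$. Let $y$ be a minimal lifting of
$r-\bfP r$, and put $z:=u-\imath y$. Then $\imath\bfB z=(x+r)-\bfP r\in\X$,
so $z\in\rg\bfR$. For $v\in\rg\bfR$ we have $\bfB v\in\X$, and
\eqref{eq:split} and \eqref{eq:robin} give
\[
v^*\bfA z=(\bfP r,\bfB v)_\bfT-\imath\,v^*\bfA y .
\]
Therefore $\beta\|z\|\leq\lambda_+\|\bfP r\|_\bfT+c\|y\|$. Since
$\|u\|\leq\|z\|+\|y\|$ and $\beta\leq c$, it follows that
\[
\beta\|u\|\leq\lambda_+\|\bfP r\|_\bfT
+\frac{2c}{\lambda_-}\|r-\bfP r\|_\bfT
\leq\Lambda\|r\|_\bfT=\frac{\Lambda}{2}\|\bfM p\|_\bfT .
\]
Next, testing \eqref{eq:robin} with a minimal lifting of $p+x$ gives
$\|p+x\|_\bfT\leq(c/\lambda_-)\|u\|$. Hence
\[
\|p\|_\bfT\leq\Big(\lambda_++\frac{c}{\lambda_-}\Big)\|u\|
\leq\frac{\sqrt5}{2}\,\Lambda\|u\|
\leq\frac{\sqrt5\,\Lambda^2}{4\beta}\|\bfM p\|_\bfT .\qedhere
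\]
\end{proof}

In particular, $\alpha$ is bounded away from zero on any family of meshes
for which \eqref{eq:constants} holds with fixed constants. Bounds of this
form are due to Claeys and Parolin~\cite[Prop.~10.4]{CP} in the acoustic
case. The version recorded in~\cite[Eq.~(25)]{C26} has the factor $\sqrt2$
in place of $4/\sqrt5$. Related representations of $\bfM^{-1}$ are given
in~\cite[Thm.~8.2]{C21} and~\cite[Cor.~6.12]{Pechstein}.

\end{document}
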